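\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Prob}{\mathit{Prob}}

\begin{document}

\title{The Failure Rate of Arithmetic Filters for Hypersurface Predicates of Any Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An arithmetic filter evaluates a geometric predicate in floating point, and calls exact arithmetic when the result is too small to be trusted. We determine how often this happens for the test that locates a point with respect to the hypersurface of degree $k$ through $N-1$ other points of $\RR^\delta$, where $N=\binom{\delta+k}{\delta}$. Fix $\delta$ and $k$, and draw the points independently and uniformly from a ball or a cube. If $k\le\delta$, the determinant of the test has absolute value at most $V$ with probability $\Theta(V)$. The only exception is the test for plane conics, where the probability is $\Theta(V\ln\frac1V)$. If $k>\delta$, the probability is $\Theta(V^\theta)$ with $\theta=\frac{(\delta+1)(N-\delta)}{kN}<1$. The constants are not explicit. The proof computes the log canonical threshold of the multivariate Vandermonde determinant in every dimension and degree, and hence Berman's microscopic stability threshold of projective space at every level.
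\end{abstract}

\section{Introduction}

Geometric algorithms branch on the signs of polynomials, and one wrong sign can ruin their output. An \emph{arithmetic filter} computes the polynomial with rounding and compares the result with an error bound $V$. Only results below $V$ are passed to exact arithmetic. On random data, the efficiency of a filter is therefore governed by the probability that the polynomial has absolute value at most $V$.

Devillers and Preparata \cite{DP98,DP99} estimated this probability for two predicates. For the orientation test it is $\Theta(V)$. For the insphere test it is $\Theta(V^{2/3})$ on the line and $O(V\ln\frac1V)$ in higher dimension, where their experiments look linear. These results raise a general question: for which predicates does each extra bit of precision halve the failure rate, and what is the rate for the others?

We answer this question for the tests against a hypersurface of given degree. Throughout, $\delta\ge1$ is the dimension, $k\ge1$ is the degree, and
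\[
N=\binom{\delta+k}{\delta},\qquad W=\frac{kN}{\delta+1},\qquad
\Delta=\det\bigl(p_i^{\,\beta}\bigr)_{1\le i\le N,\ |\beta|\le k}.
\]
Here $p_1,\dots,p_N$ are points, and $p^\beta$ runs over the monomials of degree at most $k$. The sign of $\Delta$ locates $p_N$ with respect to the hypersurface of degree $k$ through the other points. The case $k=1$ is the orientation test, and $\delta=1$, $k=2$ is the insphere test on the line. The family also contains the in-conic and in-quadric tests. It does not contain the insphere test for $\delta\ge2$.

\begin{theorem}\label{main}
Fix $\delta$ and $k$. Let $p_1,\dots,p_N\in\RR^\delta$ be independent, with a common density that is bounded, has bounded support, and is bounded away from zero on some ball. Then, as $V\to0$,
\[
\Prob(|\Delta|\le V)=
\begin{cases}
\Theta(V) & \text{if } k\le\delta \text{ and } (\delta,k)\ne(2,2),\\
\Theta(V\ln\frac1V) & \text{if } \delta=k=2,\\
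\Theta\bigl(V^{(N-\delta)/W}\bigr) & \text{if } k>\delta.
\end{cases}
\]
The upper bounds hold for every bounded joint density with bounded support.
\end{theorem}

General methods do not reach these exponents. The Carbery--Wright inequality \cite{CW} gives the reciprocal of the total degree, $1/(\delta W)$. For plane cubics this is $1/20$, while the true exponent is $4/5$. The analysis of controlled perturbation in \cite{MOS} applies to all polynomial predicates, but does not use the structure of $\Delta$. Treating one point at a time gives the exponents below $1/k$.

The same determinant appears in Berman's probabilistic approach to K\"ahler--Einstein metrics \cite{Ber}. There the complex version of our exponent, suitably scaled, is called the microscopic stability threshold of $\PP^\delta$. Fujita \cite{Fuj} computed it for $\delta=1$, and Fujita and Odaka \cite{FO} proved a general upper bound. See \cite{ABS} for recent work, and \cite[\S2.3]{XZ} for Berman's conjecture on its limit. We know of no earlier determination of the threshold for all $k$ in any dimension $\delta\ge2$; Corollary~\ref{lct} gives it. The hypersurface $\Delta=0$ is known to be irreducible and normal for $\delta\ge2$ \cite{CMS}, but a full description of its singular locus appears difficult.

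Our proof avoids such a description. We show that some worst degeneration of the input treats all the points alike, and then bound all degenerations of this kind at once. Several tools are borrowed. The symmetry comes from the Koll\'ar--Shokurov connectedness argument \cite{KM}, whose equivariant use is familiar in K-stability \cite{Zhu}. The norm on differentials is Temkin's \cite{Tem}. Differentiating along the parameters of a family is an idea of Ein, K\"uchle and Lazarsfeld \cite{EKL}. We also use the standard bound on products of MDS codes \cite{MZ}. The inequalities of Sections~\ref{diff}--\ref{cost} are the new part. We end with an application to floating point filters.

\section{Analysis of the hypersurface test}

An affine map with linear part $\Gamma$ multiplies $\Delta$ by $(\det\Gamma)^W$. Indeed, the factor is a polynomial character of the affine group, hence a power of $\det\Gamma$, and $\Delta$ is homogeneous of degree $\delta W$.

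Let $\Gamma$ have columns $p_2-p_1,\dots,p_{\delta+1}-p_1$, and write $p_i=p_1+\Gamma q_i$. Then $q_1,\dots,q_{\delta+1}$ are the origin and the unit vectors. With $q=(q_{\delta+2},\dots,q_N)$ we have
\begin{equation}\label{factor}
\Delta=(\det\Gamma)^W\Delta^\circ(q),\qquad
dp=|\det\Gamma|^{N-\delta-1}\,dp_1\,d\Gamma\,dq,
\end{equation}
where $\Delta^\circ(q)=\Delta(q_1,\dots,q_N)$. As in \cite{DP99}, the test splits into two factors, one of which is an orientation test. The difficulty lies in the other factor. Put
\[
\varphi(\varepsilon)=\mathrm{volume}\,\{q\in[-1,1]^{\delta(N-\delta-1)}:\ |\Delta^\circ(q)|\le\varepsilon\}.
\]
The work has three parts.
\begin{enumerate}
\item Reduce the estimation of $\varphi$ to one symmetric degeneration (Sections~\ref{sym} and~\ref{sys}).
\item Bound the order of vanishing of $\Delta$ along any such degeneration (Sections~\ref{diff}--\ref{cost}).
\item Recombine the two factors of (\ref{factor}) (Section~\ref{prod}).
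\end{enumerate}

\subsection{A symmetric worst case}\label{sym}

In this subsection $\delta,k\ge2$. Let $U\subset(\CC^\delta)^N$ be the set of configurations that span $\CC^\delta$ affinely. Send each one to the subspace of $\CC^N$ spanned by $(1,\dots,1)$ and its $\delta$ coordinate vectors. This makes $U$ a principal bundle, under the affine group, over the Grassmannian $Y=\mathrm{Gr}(\delta,N-1)$. The variables $q$ are coordinates on a chart of $Y$. The signed volumes of the simplices of the configuration span the sections of $\mathcal O(1)$, and $-K_Y=\mathcal O(N-1)$. By (\ref{factor}), $\Delta$ is a section of $\mathcal O(W)$. Its zero divisor $D$ is invariant under the group $S_N$ that permutes the points.

We use two classical theorems.
\begin{itemize}
\item \emph{Functorial resolution} \cite[Ch.~3]{Kol}. There is an $S_N$-equivariant projective birational map $\pi:\widetilde Y\to Y$, defined over $\RR$ and an isomorphism outside $D$, such that $\widetilde Y$ is smooth and $\pi^{-1}(D)$ has simple normal crossings.
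\item \emph{Kawamata--Viehweg vanishing} \cite[\S2.5]{KM}. If $B$ is a $\mathbb Q$-divisor on $\widetilde Y$ with simple normal crossings and $-(K_{\widetilde Y}+B)$ is ample, then $H^1(\widetilde Y,\mathcal O(-\lfloor B\rfloor))=0$.
\end{itemize}
After resolving, blow up the strata formed by intersections of components of $\pi^{-1}(D)$, in order of increasing dimension. Components created at the same step are then disjoint, and so are the strict transforms of the original components. Let $E_i$ denote the components of $\pi^{-1}(D)$ in this final resolution. Two distinct $E_i$ are disjoint whenever they lie in one $S_N$-orbit, are complex conjugates, or are both non-exceptional.

Let $\mu_i\ge1$ be the order of $D$ along $E_i$, and let $\alpha_i-1$ be the order of the Jacobian of $\pi$. Put
\[
c=\min_i\alpha_i/\mu_i .
\]
Non-exceptional components have $\alpha_i=1$, so $c\le1$. Call $E_i$ \emph{critical} if $\alpha_i=c\mu_i$.

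\begin{lemma}\label{volume}
We have $\varphi(\varepsilon)=O(\varepsilon^\eta)$ for every $\eta<c$. If the critical components are pairwise disjoint, this also holds for $\eta=c$.
\end{lemma}

\begin{proof}
The components through a real point of $\widetilde Y$ are real, since conjugate components do not meet. So the real preimage of the cube is covered by finitely many charts in which $\Delta^\circ$ and the Jacobian are $\prod u_i^{\mu_i}$ and $\prod u_i^{\alpha_i-1}$, up to units. For $\eta<c$, bound the indicator of $|\Delta^\circ|\le\varepsilon$ by $(\varepsilon/|\Delta^\circ|)^\eta$. If a chart has only one critical variable, integrating in that variable first gives $O(\varepsilon^c)$.
\end{proof}

\begin{lemma}\label{invariant}
Suppose $c<(N-1)/W$. Then some critical component is $S_N$-invariant. If some critical component is exceptional, the invariant one can be chosen exceptional.
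\end{lemma}

\begin{proof}
The divisor $L=-(K_Y+cD)$ is ample. Hence $\pi^*L-\Phi$ is ample for some effective exceptional $\mathbb Q$-divisor $\Phi=\sum f_iE_i$. By averaging, we may take $\Phi$ invariant. Ampleness is an open condition, so we can perturb the $f_i$, keeping them rational and constant on orbits. We arrange that the ratios $f_i/\mu_i$ are positive, distinct on distinct orbits, and smaller for non-exceptional components than for exceptional ones.

Let $\lambda$ be the largest of these ratios among critical components. It is attained on one orbit; let $S$ be the sum of the components in that orbit. For a small rational $\epsilon>0$ put
\[
B=\sum_i\bigl(1-\alpha_i+c\mu_i+\epsilon(f_i-\lambda\mu_i)\bigr)E_i .
\]
The coefficients equal $1$ on $S$, are less than $1$ elsewhere, and are positive on non-exceptional components. Thus $\lfloor B\rfloor=S-R$, where $R$ is effective and exceptional and has no component in $S$. Moreover
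\[
-(K_{\widetilde Y}+B)=\epsilon(\pi^*L-\Phi)+\pi^*\bigl((1-\epsilon)L+\epsilon\lambda D\bigr)
\]
is ample. By the vanishing theorem, $H^0(\widetilde Y,\mathcal O(R))=\CC$ maps onto $H^0(S,\mathcal O(R)|_S)$. The components of $S$ are disjoint, and each contributes a nonzero section. So $S$ has only one component.
\end{proof}

\subsection{Symmetric systems}\label{sys}

Let $E$ be an invariant component, with numbers $\alpha$ and $\mu$, and let $\widehat E$ be its preimage in $U\times_Y\widetilde Y$. Let $\KK$ be the field of rational functions of the points. Write $\nu$ for the order of vanishing along $\widehat E$, put $|f|=e^{-\nu(f)}$, and let $\overline\KK$ be the residue field.

All norms below come from an orthonormal basis, meaning that $\|\sum c_ie_i\|=\max|c_i|$. The valuation ring is principal, so the usual linear algebra applies:
\begin{itemize}
\item Subspaces, quotients, duals and exterior powers inherit norms of this kind, and subspaces have orthogonal complements.
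\item The norm of $u_1\wedge\dots\wedge u_m$ is the product of the distances from each $u_i$ to the span of its predecessors.
\item Linear maps have singular values, given by the Smith normal form.
\item Reducing the unit ball of a subspace of $\KK^n$ gives a subspace of $\overline\KK^{\,n}$ of the same dimension.
\end{itemize}

Let $\Omega$ be the $\KK$-vector space of differentials. Take local coordinates $u_1,u_2,\dots$ at a general point of $\widehat E=\{u_1=0\}$, and declare $du_1/u_1,du_2,\dots$ orthonormal. The unit ball consists of the forms with at most a logarithmic pole along $\widehat E$. So the norm is independent of the coordinates, and $\|df\|\le|f|$. Derivations $\xi$ of $\KK$ over $\CC$ carry the dual norm, and satisfy $|\xi f|\le\|\xi\|\,|f|$.

For points $p_1,\dots,p_n\in\KK^\delta$ put
\[
h(m)=-\ln\Bigl\|\bigwedge_{i\le m}\bigwedge_{j\le\delta}dp_{ij}\Bigr\|,\qquad h(0)=0 .
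\]
We say that $n>\delta$ points form a \emph{symmetric system} if:
\begin{enumerate}
\item[(S1)] their coordinates are algebraically independent and have absolute value at most $1$;
\item[(S2)] every permutation of the points is induced by an automorphism of $\KK$ over $\CC$ that is an isometry of $\KK$ and $\Omega$;
\item[(S3)] for each $j$, some derivation of norm at most $1$ sends the $j$th coordinate of every point to $1$, and their other coordinates to $0$;
\item[(S4)] $h(\delta+1)=0$.
\end{enumerate}

\begin{lemma}\label{system}
The original $N$ points form a symmetric system, with $h(N)=\alpha$ and $\nu(\Delta)=\mu$. Moreover, $h(m)=0$ if and only if $\widehat E$ dominates the space of the first $m$ points.
\end{lemma}

\begin{proof}
(S1) and (S2) are clear. (S3) holds because translations preserve $\widehat E$. The values of $h(N)$ and $\nu(\Delta)$ follow from the definitions of $\alpha$ and $\mu$.

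Next, $h(m)=0$ says that the forms $dp_{ij}$, $i\le m$, stay independent on $\widehat E$. In characteristic zero this is equivalent to dominance.

Finally, the simplex volumes have no common zero on $Y$, and $S_N$ permutes them transitively up to sign. So none of them vanishes identically on the invariant set $\pi(E)$. The affine group preserves $\widehat E$ and acts transitively on nondegenerate simplices. This gives (S4).
\end{proof}

From here to the end of Section~\ref{cost} we consider arbitrary symmetric systems in $\KK$, of any dimension $\delta\ge1$. Keeping only the first $m>\delta$ points gives another symmetric system. So does deleting the first coordinate, when $\delta\ge2$. Write $p_i=(z_i,p_i')$. A prime will always refer to the projected system $(p_i')$.

Let $N_j=\binom{\delta+j}{\delta}$, and let $\Delta_j$ be the determinant of degree $j$. We shall use
\[
N_j'=N_j-N_{j-1}=\frac{\delta}{j}N_{j-1},\qquad
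W_j=\frac{jN_j}{\delta+1}=N_0+\dots+N_{j-1},\qquad W_j'=N_{j-1}.
\]
For $N_j\le n$ put $F(j)=\nu(\Delta_j(p_1,\dots,p_{N_j}))\ge0$. When $\delta=1$ we set $F'=h'=0$. One may think of $h$ as the cost in probability of a degeneration, and of $F$ as the gain in smallness of the determinant.

Let $\Omega_m$ be the span of the $dp_{ij}$ with $i\le m$. For $m<n$ put
\[
A_m=h(m+1)-h(m),\qquad
b_m=-\ln\mathrm{dist}\bigl(dz_{m+1},\ \Omega_m+\mathrm{span}(dp'_{m+1})\bigr).
\]
Then $A_m-b_m$ is minus the logarithm of the norm of $\bigwedge dp'_{m+1}$ modulo $\Omega_m$. By symmetry, $p_{m+1}$ may be replaced by $p_n$ in these two expressions. Distances decrease as $\Omega_m$ grows, so
\begin{equation}\label{mono}
b_m \text{ and } A_m-b_m \text{ are nonnegative and nondecreasing},\qquad A_m-b_m\ge A'_m .
\end{equation}
In particular, $h$ and $h'$ are convex and nondecreasing, and $g=h-h'$ is nondecreasing.

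Let $\mathcal P_j$ be the space of polynomials of degree at most $j$ over $\KK$, with the norm $\|s\|=\max_i|s(p_i)|$. By (S2), $|\Delta_j|$ is the same for all sets of $N_j$ points. By Cramer's rule, the Lagrange basis at any $N_j$ points is therefore orthonormal. So the norm does not depend on $n\ge N_j$, and the exterior product of the monomials has norm $e^{-F(j)}$.

\subsection{Differentiation in one coordinate}\label{diff}

Fix $k\ge1$, take $n=N=N_k$, and write $M=N_{k-1}$ and $N'=N'_k=N-M$.

The derivative $\partial_z$ maps $\mathcal P_k$ onto $\mathcal P_{k-1}$, with kernel $\mathcal P'_k$. Let $e^{\tau_1},\dots,e^{\tau_M}$ be its nonzero singular values. Put
\[
T_k(t)=\#\{l:\tau_l>t\},\qquad X_k=\int_0^\infty T_k(t)\,dt,
\]
and $T_0=X_0=0$. Comparing the exterior products of the monomials gives $F(k)=F(k-1)+F'(k)+\sum\tau_l$. Hence
\begin{equation}\label{split}
F(k)\le F(k-1)+F'(k)+X_k .
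\end{equation}

\begin{lemma}\label{codes}
We have
\[
X_k\le g(N)-g(N'),\qquad X_k\le M\,b_{N-1},\qquad 2X_k\le g(N)+b_{N-1}+X_{k-1}.
\]
\end{lemma}

\begin{proof}
Consider the map $\KK^N\to\Omega/\Omega'_N$ that sends the $i$th unit vector to $dz_i$. Write its singular values as $e^{-a_l}$, with $0\le a_1\le\dots\le a_N$. By symmetry, all exterior products of $m$ distinct $dz_i$ have the same norm modulo $\Omega'_N$. This norm is therefore $e^{-(a_1+\dots+a_m)}$. It follows that
\begin{equation}\label{as}
a_1+\dots+a_m\ge g(m),\qquad a_1+\dots+a_N=g(N),\qquad a_N=b_{N-1}.
\end{equation}

Fix $t>0$ with $T=T_k(t)>0$. We define three subspaces of $\overline\KK^{\,N}$, each by reducing a set of vectors of norm at most $1$:
\begin{itemize}
\item $\mathcal R$, from the vectors $(\xi z_i)_i$, where $\xi$ is a derivation that kills all the $p_i'$ and has $\|\xi\|<e^t$;
\item $\mathcal C_0$, from the vectors $(s(p_i))_i$, where $s\in\mathcal P_k$ and $\|\partial_zs\|\le e^t$;
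\item $\mathcal C_1$, from the vectors $(\partial_zs(p_i))_i$, where $s\in\mathcal P_k$, $\|s\|<e^{-t}$ and $\|\partial_z^2s\|\le e^t$.
\end{itemize}
The singular value decompositions give $\dim\mathcal C_0=N-T$ and $\dim\mathcal R=r$, where $r=r(t)=\#\{l:a_l<t\}$. By (S3), $r\ge1$. We claim that
\begin{equation}\label{c1}
\dim\mathcal C_1\ge\max\bigl(1,\ T-T_{k-1}(t)\bigr).
\end{equation}
For the first bound, take $s$ of least degree in $z$ with $\|\partial_zs\|>e^t\|s\|$, scaled so that $\|\partial_zs\|=1$. Minimality gives $\|\partial_z^2s\|\le e^t$, so $\mathcal C_1\neq0$. For the second, consider two subspaces of $\mathcal P_{k-1}$. The images of the singular vectors with $\tau_l>t$ span one, of dimension $T$. The other has codimension $T_{k-1}(t)$, and $\partial_z$ has norm at most $e^t$ on it. The reduction of their intersection lies in $\mathcal C_1$.

Next we show that coordinatewise products of vectors from $\mathcal R$ and $\mathcal C_1$ lie in $\mathcal C_0$. Take $\xi$ and $s$ as in the definitions of $\mathcal R$ and $\mathcal C_1$. Let $s^\xi$ be obtained by applying $\xi$ to the coefficients of $s$. The chain rule gives
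\begin{align*}
s^\xi(p_i)&=\xi\bigl(s(p_i)\bigr)-(\xi z_i)\,\partial_zs(p_i),\\
\partial_zs^\xi(p_i)&=\xi\bigl(\partial_zs(p_i)\bigr)-(\xi z_i)\,\partial_z^2s(p_i).
\end{align*}
Since $|\xi(s(p_i))|<1$, the first line shows that the values of $-s^\xi$ reduce to the product. The second line shows that $\|\partial_zs^\xi\|\le e^t$. So the product lies in $\mathcal C_0$.

By (S2), $\mathcal R$ and $\mathcal C_1$ are invariant under every permutation of the coordinates, combined with an automorphism of $\overline\KK$. Hence all their Pl\"ucker coordinates are nonzero; that is, they are MDS codes. Choose $\min(N,\,r+\dim\mathcal C_1-1)$ positions, and single out one of them. Take a vector of $\mathcal R$ vanishing at up to $r-1$ of the others, and a vector of $\mathcal C_1$ vanishing at the rest, both nonzero at the position singled out. As that position varies, these products are linearly independent. Since $\dim\mathcal C_0<N$, we obtain
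\[
N-T\ge r+\dim\mathcal C_1-1 .
\]
Together with (\ref{c1}), this shows that whenever $T_k(t)>0$,
\[
T_k(t)\le\min\bigl(M,\,N-r(t)\bigr),\qquad 2T_k(t)\le N-r(t)+1+T_{k-1}(t).
\]
In particular, $T_k(t)=0$ for $t>a_N$. Integrate over $0<t\le a_N$. The integral of $N-r(t)$ is $\sum a_l$, and that of $\min(M,N-r(t))$ is $\sum_{l>N'}a_l$. The lemma now follows from (\ref{as}).
\end{proof}

\begin{lemma}\label{step}
We have $F(k)-F(k-1)\le h(N)-h(N')$ and
\begin{equation}\label{proj}
F'(k)\le(M-1)A'_{N'}\le MA'_{N'}\le h'(N)-h'(N').
\end{equation}
In particular, $F(1)=0$.
\end{lemma}

\begin{proof}
We use induction on $\delta$. For $\delta=1$, (\ref{proj}) is trivial. For $\delta\ge2$, the induction hypothesis gives
\[
F'(k)\le\sum_{j=1}^k\bigl[h'(N'_j)-h'(N'_j-N'_{j-1})\bigr].
\]
The term $j=1$ vanishes by (S4). By convexity, the $j$th term is at most $N'_{j-1}A'_{N'}$, and $N'_1+\dots+N'_{k-1}=M-1$. The last inequality of (\ref{proj}) also follows from convexity.

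Substituting (\ref{proj}) and the first bound of Lemma~\ref{codes} into (\ref{split}) proves the first assertion. For $k=1$ it gives $F(1)\le h(\delta+1)=0$.
\end{proof}

\subsection{Projection from one of the points}

Lemma~\ref{step} is enough to compare $F$ with $h$ when $k\le\delta$. For larger degrees we need a second estimate, which exploits the fact that no $\delta+1$ of the points are close to a hyperplane.

\begin{lemma}\label{wronski}
Let $\delta\ge2$, $j\ge1$ and $M=N_j<n$. Then
\[
F(j)\le W_jA_M-N_{j-1}b_M .
\]
\end{lemma}

\begin{proof}
Put $P=p_{M+1}$. For $v\in\KK^\delta$, let $\|v\|_*$ be the least norm of a derivation $\xi$ that kills $p_1,\dots,p_M$ and has $\xi P=v$. This norm is dual to the norm on the span of $dP$ modulo $\Omega_M$. Take an orthonormal basis $J_1,\dots,J_\delta$ for it, with $J_a=\xi_aP$ and $\|\xi_a\|=1$. By duality,
\[
|\det J|=e^{-A_M},\qquad \|(1,0,\dots,0)\|_*=e^{b_M}.
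\]
The vectors $P-p_1,\dots,P-p_\delta$ have the same $*$-norm, by symmetry. Their entries have absolute value at most $1$, and their determinant has absolute value $1$ because $F(1)=0$. So $(1,0,\dots,0)$ is a combination of them with coefficients of absolute value at most $1$. Hence
\begin{equation}\label{secant}
\|P-p_1\|_*\ge e^{b_M}.
\end{equation}

Write $\xi^\beta=\xi_1^{\beta_1}\cdots\xi_\delta^{\beta_\delta}$, and let $\partial_J^\beta$ be the corresponding derivative along the fixed vectors $J_a$. If $s$ has coefficients in $\CC(p_1,\dots,p_M)$, then
\begin{equation}\label{tri}
\xi^\beta\bigl(s(P)\bigr)=\partial_J^\beta s(P)+(\text{lower order derivatives of $s$ at $P$}),
\end{equation}
with coefficients that do not depend on $s$. We use this identity twice.

\emph{Jets at $P$.} For any $N_{j-1}$ polynomials $s_i$ in the Lagrange basis at $p_1,\dots,p_M$, (\ref{tri}) gives
\[
\det\bigl(\xi^\beta(s_i(P))\bigr)_{|\beta|<j}=(\det J)^{W_{j-1}}\det\bigl(\partial^\beta s_i(P)\bigr)_{|\beta|<j}.
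\]
The entries on the left have absolute value at most $1$. Thus the map $s\mapsto(\partial^\beta s(P))_{|\beta|<j}$ on $\mathcal P_j$ has singular values whose product is at most $e^{W_{j-1}A_M}$.

The kernel of this map is spanned by the polynomials $(x-P)^\beta$ with $|\beta|=j$. By symmetry, their exterior product has norm $|\Lambda|$, where
\[
\Lambda=\det\bigl((p_i-p_1)^\beta\bigr)_{2\le i\le N'_j+1,\ |\beta|=j}.
\]
The exterior product of all the $(x-P)^\beta$ with $|\beta|\le j$ has norm $e^{-F(j)}$. Therefore
\begin{equation}\label{jets}
F(j)\le W_{j-1}A_M+\nu(\Lambda).
\end{equation}

\emph{Cones with vertex $p_1$.} Let $\ell_i$ be the Lagrange basis of the forms of degree $j$ at the vectors $p_i-p_1$, $2\le i\le N'_j+1$. These involve only the first $M$ points. The coefficient matrix of the $\ell_i$ has determinant $1/\Lambda$. Put $v=P-p_1$. By Cramer's rule and symmetry, $|\ell_i(v)|\le1$.

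Number the $J_a$ so that the last coordinate of $v$ in this basis is largest in absolute value. By (\ref{secant}),
\[
|\det(J_1,\dots,J_{\delta-1},v)|=e^{-A_M}\|v\|_*\ge e^{b_M-A_M}.
\]
Now apply (\ref{tri}) with the $N'_j$ multi-indices $\beta$ that satisfy $\beta_\delta=0$ and $|\beta|\le j$. By Euler's identity, differentiating a form along $v$ only rescales its value at $v$. So the lower order terms are combinations of the $\partial_J^\gamma\ell_i(v)$ with $\gamma_\delta=0$ and $|\gamma|<|\beta|$.

The numbers $\partial_J^\beta\ell_i(v)/\beta!$ are the coefficients of $\ell_i$ in the coordinates given by the basis $J_1,\dots,J_{\delta-1},v$. On forms of degree $j$, a change of basis has determinant equal to its own determinant raised to the power $jN'_j/\delta=N_{j-1}$. Thus
\[
1\ge\bigl|\det\bigl(\xi^\beta(\ell_i(v))\bigr)\bigr|
=\frac{|\det(J_1,\dots,J_{\delta-1},v)|^{N_{j-1}}}{|\Lambda|}.
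\]
So $\nu(\Lambda)\le N_{j-1}(A_M-b_M)$. Substitute this into (\ref{jets}), and use $W_j=W_{j-1}+N_{j-1}$.
\end{proof}

\subsection{Cost versus gain}\label{cost}

We return to the notation $N=N_k$, $M=N_{k-1}$, $N'=N-M=\delta M/k$ and $W=W_k$.

\begin{proposition}\label{low}
If $k\le\delta$, a symmetric system of $N$ points satisfies $F(k)\le h(N)$. Equality implies $h(N-1)=0$.
\end{proposition}

\begin{proof}
We use induction on $k$. For $k=1$ both sides vanish. For $k\ge2$ we have $M\le N'$. By (\ref{split}), (\ref{proj}) and Lemma~\ref{codes},
\[
F(k)\le h(M)+\bigl[h'(N)-h'(N')\bigr]+\bigl[g(N)-g(N')\bigr]\le h(N).
\]

Suppose equality holds throughout. Then $h(M-1)=0$ by induction, and $f:=h(M)=h(N')=A_{M-1}$. Equality in (\ref{proj}) forces $A'_{N'}=0$, and then $h'(N)=0$. Hence $g=h$ and $X_k=h(N)-f$.

Lemma~\ref{codes} in degree $k-1$ gives $X_{k-1}\le f$. In degree $k$ it then gives
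\[
2\bigl(h(N)-f\bigr)\le h(N)+A_{N-1}+f,
\]
that is, $h(N-1)\le3f$. On the other hand, convexity gives $h(N-1)\ge N'f$. If $k=2$, then $f=0$ by (S4). If $k\ge3$, then $N'>3$, so again $f=0$. Thus $h(N-1)=0$.
\end{proof}

\begin{proposition}\label{high}
If $k>\delta$, a symmetric system of $N$ points satisfies
\[
(N-\delta)F(k)\le W\,h(N),
\]
with strict inequality if $h(N)>0$.
\end{proposition}

\begin{proof}
We use induction on $\delta$ and then on $k$. If $\delta=1$, then $F(1)=0$ says that all $|p_i-p_l|$ equal $1$, so $F(k)=0$. Let $\delta\ge2$, and abbreviate
\[
H=h(N),\quad H'=h'(N),\quad G=H-H',\quad X=X_k,\quad Q=N_{k-2},
\]
\[
a=b_{N-1},\quad b=b_M,\quad Z=(a-b)+Qb .
\]
Then $a\ge b$ and $0\le X\le G$. Since $k>\delta$, we also have $N'<M\le2Q$. We collect four estimates.

First, $h'$ is convex and $h'(\delta)=0$, so $h'(m)/(m-\delta)$ is nondecreasing. The induction hypothesis for the projected system reads $(N'-\delta+1)F'(k)\le Mh'(N')$. Hence
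\begin{equation}\label{e1}
F'(k)\le\frac{M\,h'(m)}{m-\delta}\quad(N'\le m\le N),\qquad\text{strictly if }h'(m)>0.
\end{equation}
Second, (\ref{mono}) gives $A_{N-1}\ge A_M+a-b$. Hence
\begin{equation}\label{e2}
H-h(M)\ge N'A_M+(a-b).
\end{equation}
Third, by Lemma~\ref{wronski},
\begin{equation}\label{e3}
F(k-1)\le W_{k-1}A_M-Qb .
\end{equation}
Fourth, we claim that
\begin{equation}\label{e4}
(2-1/Q)X\le G+Z .
\end{equation}
Lemma~\ref{codes} gives $X_{k-1}\le Qb_{M-1}\le Qb$, and then $2X\le G+Z+b$. This proves (\ref{e4}) if $X\ge Qb$. If $X<Qb$, then $2X\le G+Qb\le G+Z$.

\emph{Case $k\ge\delta+2$.} By induction, $(M-\delta)F(k-1)\le W_{k-1}h(M)$. Add $N'$ times (\ref{e3}), and use (\ref{e2}) together with $W_{k-1}\ge M>N'$:
\[
(N-\delta)F(k-1)\le W_{k-1}H-N'Z .
\]
Now combine (\ref{split}), (\ref{e1}) with $m=N$, and (\ref{e4}):
\[
(N-\delta)F(k)\le W_{k-1}H+MH'+N'G+\Bigl(M-N'-\delta+\frac{N'}{Q}\Bigr)X .
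\]
Since $N'/Q<2\le\delta$, the last term is at most $(M-N')G$, and strictly less if $G>0$. The total is thus at most $(W_{k-1}+M)H=WH$. If $H'>0$, then (\ref{e1}) was strict.

\emph{Case $k=\delta+1$.} Here $W=N$ and $W_{k-1}=N'$. By Lemma~\ref{step},
\[
F(\delta)\le\sum_{j=1}^{\delta}\bigl[h(N_j)-h(N'_j)\bigr].
\]
The intervals $[N'_j,N_j]$ lie in $[0,M]$ and have total length $W_\delta=N'$. They do not overlap, because $N'_j\ge N_{j-1}$ for $j\le\delta$. Write $h=h'+g$, and use the convexity of $h'$ and the monotonicity of $g$:
\[
F(\delta)\le N'A'_M+g(M)\le H'-h'(M)+g(M).
\]
On the other hand, (\ref{e2}) and (\ref{e3}) give
\[
F(\delta)\le H-h(M)-Z .
\]
Averaging these two bounds and applying (\ref{e4}), we get
\[
F(\delta)+X\le H-h'(M)+\frac{X}{2Q}.
\]
By (\ref{e1}) with $m=M$,
\[
F'(k)\le h'(M)+\frac{\delta\,h'(M)}{M-\delta}\le h'(M)+\frac{\delta H'}{N-\delta},
\]
and one of these two inequalities is strict if $H'>0$. Finally, $N<4Q\le2\delta Q$. So $X/(2Q)\le\delta G/(N-\delta)$, strictly if $G>0$. Adding up in (\ref{split}) gives
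\[
F(k)\le H+\frac{\delta H}{N-\delta}=\frac{WH}{N-\delta},
\]
with strict inequality if $H>0$.
\end{proof}

\subsection{Product of the two factors}\label{prod}

We return to real random points.

\begin{lemma}\label{product}
Let $k\ge2$. For $\eta>0$, define $\Psi_\eta(V)$ to be
\[
V^\eta,\qquad V^\eta\ln\tfrac1V,\qquad\text{or}\qquad V^{(N-\delta)/W},
\]
according as $N-\delta$ is greater than, equal to, or less than $\eta W$.
\begin{enumerate}
\item[(a)] If $\varphi(\varepsilon)=O(\varepsilon^\eta)$, then $\Prob(|\Delta|\le V)=O(\Psi_\eta(V))$ for every bounded joint density with bounded support.
\item[(b)] Under the hypotheses of Theorem~\ref{main}, $\Psi_1(V)=O(\Prob(|\Delta|\le V))$.
\end{enumerate}
\end{lemma}

\begin{proof}
In a fixed cube of matrices centred at $0$, the set where $u/2<|\det\Gamma|\le u$ has volume $\Theta(u)$ as $u\to0$. The upper bound is the estimate for the orientation test in \cite{DP98}. For the lower bound, keep a principal minor of order $\delta-1$ away from zero and vary the remaining diagonal entry.

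(a) It is enough to bound Lebesgue measure on a large cube. At the price of a factor $\binom N{\delta+1}$, we may assume that $p_1,\dots,p_{\delta+1}$ span a simplex of largest volume. By Cramer's rule, all coordinates of $q$ then lie in $[-1,1]$. Split according to $|\det\Gamma|\asymp2^{-j}$ and use (\ref{factor}). Up to a constant, the probability is at most
\begin{equation}\label{dyadic}
\sum_{j\ge j_0}2^{-j(N-\delta)}\min\bigl(1,(2^{jW}V)^\eta\bigr)
\end{equation}
for a constant $j_0$. The terms form two geometric progressions that meet at $2^{jW}V\asymp1$. The sum is therefore $\Theta(\Psi_\eta(V))$.

(b) The polynomial $\Delta^\circ$ changes sign inside the cube. This follows from antisymmetry if $q$ contains at least two points. In the only other case, $\delta=1$ and $k=2$, we have $\Delta^\circ=\pm q(q-1)$. Join two small balls of opposite signs by parallel segments. Each segment contains a zero, and $\Delta^\circ$ is Lipschitz. So $\varphi(\varepsilon)$ is at least a constant times $\min(1,\varepsilon)$.

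Now keep $p_1$ near the centre of a ball on which the density is bounded below, and take $\Gamma$ small. All the points then lie in that ball. By (\ref{factor}), the probability is at least a constant times a sum (\ref{dyadic}) with $\eta=1$.
\end{proof}

\section{Completing the analysis}

We first apply the two propositions to the invariant component of Lemma~\ref{invariant}.

\begin{proposition}\label{phi}
If $2\le k\le\delta$, then $c=1$ and $\varphi(\varepsilon)=O(\varepsilon)$. If $k>\delta$, then $\varphi(\varepsilon)=O(\varepsilon^\eta)$ for some $\eta>(N-\delta)/W$.
\end{proposition}

\begin{proof}
\emph{Case $k>\delta\ge2$.} Suppose that $c\le(N-\delta)/W$. Then Lemma~\ref{invariant} applies. By Lemma~\ref{system}, we obtain a symmetric system with $h(N)>0$ and $c=h(N)/F(k)$. This contradicts Proposition~\ref{high}. So $c>(N-\delta)/W$, and Lemma~\ref{volume} concludes.

\emph{Case $2\le k\le\delta$.} Since $N-W\ge N/(\delta+1)>1$, we have $c\le1<(N-1)/W$. Lemmas~\ref{invariant} and~\ref{system} and Proposition~\ref{low} give $c=1$.

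Suppose that some critical component is exceptional, and choose an invariant one, $E$. Equality holds in Proposition~\ref{low}, so $\widehat E$ dominates the space of the first $N-1$ points. For general $p_1,\dots,p_{N-1}$, the polynomial $\Delta(p_1,\dots,p_{N-1},\cdot)$ defines a smooth reduced projective hypersurface. Indeed, this is an open condition, and it holds for suitable points on any smooth hypersurface of degree $k$.

Hence $D$ is smooth and reduced at a general point of $\pi(E)$. Near such a point choose coordinates in which $D=\{y_1=0\}$ and $\pi(E)=\{y_1=\dots=y_m=0\}$. Since $E$ is exceptional, $m\ge2$. From $\|dy_i\|\le|y_i|$ we get
\[
\alpha\ge\nu(y_1)+\nu(y_2)>\nu(y_1)=\mu ,
\]
which contradicts criticality. So all critical components are non-exceptional, hence pairwise disjoint. Lemma~\ref{volume} gives $\varphi(\varepsilon)=O(\varepsilon)$.

\emph{Case $k>\delta=1$.} Here $\Delta^\circ=\pm\prod_{i<l}(q_i-q_l)$ with $q_1=0$ and $q_2=1$. Near any $q$ it is, up to a unit, a product over clusters of coinciding points. Each cluster has $m\le N-1$ points.

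The absolute value of the factor belonging to a cluster is the geometric mean, over all paths that visit each of its points once, of $\prod_{il\in\text{path}}|q_i-q_l|^{m/2}$. The differences along a path are independent coordinates. By H\"older's inequality, $|\Delta^\circ|^{-\eta}$ is locally integrable for all $\eta<2/(N-1)$. This limit exceeds $2/N=(N-1)/W$, and Markov's inequality concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For $k=1$ we have $\Delta=\pm\det\Gamma$, and the result follows from the first paragraph of the proof of Lemma~\ref{product}. For $k\ge2$, combine Proposition~\ref{phi} with Lemma~\ref{product}. It remains to compare $\delta$ with
\[
N-W=\frac{(\delta+1-k)N}{\delta+1}.
\]
If $k>\delta$, then $N-W\le0<\delta$. If $2\le k<\delta$, then $N-W\ge2N_2/(\delta+1)=\delta+2$. If $k=\delta$, then $N-W$ is the Catalan number $\binom{2\delta}{\delta}/(\delta+1)$. It equals $\delta$ for $\delta=2$, and exceeds $\delta$ for $\delta\ge3$.
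\end{proof}

The exponent $\theta=\min\bigl(1,(N-\delta)/W\bigr)$ takes the following values for small $\delta$ and $k$.

\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\delta$ & $k=1$ & $k=2$ & $k=3$ & $k=4$ & $k=5$\\\hline
1 & 1 & 2/3 & 1/2 & 2/5 & 1/3\\
2 & 1 & 1 (with a logarithm) & 4/5 & 13/20 & 19/35\\
3 & 1 & 1 & 1 & 32/35 & 53/70\\
4 & 1 & 1 & 1 & 1 & 61/63\\\hline
\end{tabular}
\end{center}

The proof also identifies the inputs that cause failures when $k>\delta$. The terms of (\ref{dyadic}) with $2^{-j}\ge\lambda V^{1/W}$ sum to $O(\lambda^{-(\eta W-N+\delta)}V^\theta)$, and $\eta W>N-\delta$. So, conditionally on $|\Delta|\le V$, every simplex of the input has volume $O(\lambda V^{1/W})$, except with a probability that tends to $0$ as $\lambda$ grows. The sublinear rate thus comes from inputs in which all $N$ points are close to one hyperplane.

The argument applies equally to complex points. The \emph{log canonical threshold} of $\Delta$ is the supremum of the $s$ for which $|\Delta|^{-2s}$ is locally integrable.

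\begin{corollary}\label{lct}
For all $\delta,k\ge1$, the log canonical threshold of $\Delta$, on $(\CC^\delta)^N$ or on $(\PP^\delta)^N$, is
\[
\theta=\min\Bigl(1,\ \frac{(\delta+1)(N-\delta)}{kN}\Bigr).
\]
\end{corollary}

\begin{proof}
Every configuration in $\PP^\delta$ lies in an affine chart, so it suffices to treat $\CC^\delta$. Use (\ref{factor}) over $\CC$ and choose a largest simplex as before. Local integrability is then equivalent to the convergence of
\[
\int|\det\Gamma|^{2(N-\delta-1-sW)}\,d\Gamma\ \cdot\int|\Delta^\circ|^{-2s}\,dq
\]
over bounded polydiscs. The first integral converges exactly when $s<(N-\delta)/W$, which settles the case $k=1$. For $k\ge2$, the second integral diverges when $s\ge1$, because $\Delta^\circ$ has zeros. For $\delta\ge2$ it converges when $s<c$, and we showed that $c\ge\theta$ in the proof of Proposition~\ref{phi}. For $\delta=1$, the same use of H\"older's inequality gives convergence when $s<2/(N-1)$.
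\end{proof}

Berman's microscopic stability threshold of $\PP^\delta$ at level $k/(\delta+1)$ is by definition $k\theta/(\delta+1)$ \cite{Ber,ABS}. It therefore equals
\[
\min\Bigl(\frac{k}{\delta+1},\ 1-\frac{\delta}{N}\Bigr).
\]
For $\delta=1$ this is Fujita's value $1-1/N$. As $k\to\infty$ the limit is $1$. So $\PP^\delta$ is Gibbs semistable in every dimension, as predicted by \cite[Conjecture~15]{XZ}.

\section{Example: conics, cubics and quadrics in floating point arithmetic}

Let the points be independent and uniform in $[-1,1]^\delta$. Round their coordinates to floating point numbers with an $r$-bit mantissa, and evaluate $\Delta$ by a fixed sequence of additions, subtractions and multiplications. Assume that no overflow or underflow occurs.

All intermediate values are bounded. As in \cite{DP99}, the computed result therefore differs from the exact determinant of the unrounded points by at most $C2^{-r}$, where $C$ depends only on the sequence of operations. Consider the static filter that accepts the computed sign when the computed absolute value exceeds $2C2^{-r}$. An accepted sign is correct. The filter fails whenever $|\Delta|\le C2^{-r}$, and it fails only if $|\Delta|\le3C2^{-r}$. Theorem~\ref{main} gives the following conclusion. Its constants come from a resolution of singularities, so it describes the dependence on $r$ and gives no numerical bound for a particular format.

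\begin{quote}
{\bf Claim:} \em
In this model, as $r\to\infty$, the filter fails with probability $\Theta(r\,2^{-r})$ for conics in the plane, and $\Theta(2^{-4r/5})$ for cubics in the plane. For quadric and cubic surfaces in space, the probability is $\Theta(2^{-r})$. For any fixed $(\delta,k)\ne(2,2)$, the filter needs $\theta^{-1}\log_2(1/\rho)+O(1)$ bits to bring its failure probability down to $\rho$.
\end{quote}

\begin{thebibliography}{99}

\bibitem{ABS} R.~Andreasson, R.~J.~Berman and L.~Svensson. Gibbs polystability of Fano manifolds, stability thresholds and symmetry breaking. arXiv:2511.16173.

\bibitem{Ber} R.~J.~Berman. K\"ahler--Einstein metrics, canonical random point processes and birational geometry. In \emph{Algebraic Geometry: Salt Lake City 2015}, Proc. Sympos. Pure Math. 97.1, 2018.

\bibitem{CMS} A.~Caminata, H.-B.~Moon and L.~Schaffler. Determinantal varieties from point configurations on hypersurfaces. arXiv:2211.13177.

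\bibitem{CW} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\RR^n$. \emph{Math. Res. Lett.} 8, 2001.

\bibitem{DP98} O.~Devillers and F.~P.~Preparata. A probabilistic analysis of the power of arithmetic filters. \emph{Discrete Comput. Geom.} 20, 1998. arXiv:cs/9907029.

\bibitem{DP99} O.~Devillers and F.~P.~Preparata. Further results on arithmetic filters for geometric predicates. \emph{Comput. Geom.} 13, 1999. arXiv:cs/9907028.

\bibitem{EKL} L.~Ein, O.~K\"uchle and R.~Lazarsfeld. Local positivity of ample line bundles. \emph{J. Differential Geom.} 42, 1995.

\bibitem{Fuj} K.~Fujita. On Berman--Gibbs stability and K-stability of $\mathbb Q$-Fano varieties. \emph{Compos. Math.} 152, 2016.

\bibitem{FO} K.~Fujita and Y.~Odaka. On the K-stability of Fano varieties and anticanonical divisors. \emph{Tohoku Math. J.} 70, 2018.

\bibitem{Kol} J.~Koll\'ar. \emph{Lectures on Resolution of Singularities}. Princeton University Press, 2007.

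\bibitem{KM} J.~Koll\'ar and S.~Mori. \emph{Birational Geometry of Algebraic Varieties}. Cambridge University Press, 1998.

\bibitem{MOS} K.~Mehlhorn, R.~Osbild and M.~Sagraloff. A general approach to the analysis of controlled perturbation algorithms. \emph{Comput. Geom.} 44, 2011.

\bibitem{MZ} D.~Mirandola and G.~Z\'emor. Critical pairs for the product Singleton bound. \emph{IEEE Trans. Inform. Theory} 61, 2015.

\bibitem{Tem} M.~Temkin. Metrization of differential pluriforms on Berkovich analytic spaces. In \emph{Nonarchimedean and Tropical Geometry}, Springer, 2016.

\bibitem{XZ} C.~Xu and Z.~Zhuang. Open problems in K-stability of Fano varieties. arXiv:2601.15576.

\bibitem{Zhu} Z.~Zhuang. Equivariant K-stability and optimal destabilization. \emph{Invent. Math.} 226, 2021.

\end{thebibliography}

\end{document}
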